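\documentclass[envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\lam}{\mathrm{lam}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\J}[1]{\langle #1\rangle}
\newcommand{\eqE}{=_{\cE}}
\newcommand{\Par}{\Rightarrow}
\newcommand{\Rap}{\Leftarrow}
\newcommand{\dn}{{\downarrow}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sfq}{\mathsf{q}}

\begin{document}

\title{$\beta$-reduction modulo non-linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the confluence, on untyped terms, of the union of
$\beta$-reduction, left-linear rewrite rules, and first-order equations
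used in both directions. Blanqui proved it for the Calculus of Algebraic
Constructions when the rules are confluent modulo on equivalence classes
and the equations are linear, non-collapsing and regular (both sides
have the same variables).

Here, we determine how far the conditions on equations can be relaxed.
Being non-collapsing is enough. For regular theories, collapsing or not,
and more generally for theories that are complete for their ordered
models with a least element, $\beta$-reduction is confluent modulo the
equations if and only if every idempotent term is a projection. Thus
confluence holds modulo the semiring axioms, and our counterexample
shows that it fails modulo those of semilattices, lattices or surjective
pairing. Finally, if the left-linear rules are only required to be
confluent together with the equations, then a regular non-collapsing
theory always gives confluence with $\beta$ if and only if it has a
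linear axiomatization.
\end{abstract}


\section{Introduction}

In the Calculus of Algebraic Constructions (CAC) \cite{blanqui05}, types
are compared modulo $\beta$-reduction and a set $\cR$ of rewrite rules.
Blanqui \cite{blanqui03} adds a set $\cE$ of equations, such as
associativity and commutativity, that can be used in both directions.
The metatheory then rests on the confluence of $\beta\cup\cR\cup\cE$ on
untyped terms. This property gives subject reduction for $\beta$ and, in
the presence of type-level rules, it is needed before normalization can
be addressed. The last theorem of \cite{blanqui03} establishes it,
without any termination assumption, for left-linear rules and
\emph{linear} equations. This leaves out distributivity, for instance.

Linearity looks unavoidable, since Klop \cite{klop80} showed that one
non-left-linear rule can destroy the confluence of the untyped
$\lambda$-calculus. The other general criteria that we know of either
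keep the equations linear \cite{felicissimo24}, or pay for non-linearity
by a restriction on terms. These must be typed \cite{breazu88}, or
$\beta$-normalizing \cite{dougherty92,bkr10}, or stratified so that
non-linear variables do not range over all $\lambda$-terms
\cite{ferey21}.

In this paper, we show that, on unrestricted terms, the obstruction for
equations is idempotence. Under the hypothesis on rules made in
\cite{blanqui03}, $\beta\cup\cR\cup\cE$ is confluent for all
non-collapsing equations. In the other direction, we build a
counterexample to the confluence of $\beta\cup\cE$ from any idempotent
term that differs from the projections in some ordered model with a
least element. We obtain a necessary and sufficient condition for a class
of theories that contains all the regular ones. We also show that, for
the equations allowed in \cite{blanqui03}, linearity is exactly what is
needed if the left-linear rules are only known to make $\cR\cup\cE$
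confluent.


\section{Terms and rules}

We use the terms of CAC, and never assume them typable:
\[
t,u ::= \star \mid \Box \mid x \mid f(t_1,\ldots,t_k) \mid [x:t]u
\mid tu \mid (x:t)u .
\]
Here $\star$ and $\Box$ are the \emph{sorts}, $f$ is a \emph{symbol} of
arity $k$ taken from a given signature,\footnote{Symbols are curried in
\cite{blanqui03}. This makes no difference for Theorems \ref{thm-pos}(a)
and \ref{thm-lin}, which are the results on non-collapsing equations.
The proof of the former applies unchanged, and the counterexample for
the latter only reduces to terms in which every symbol has all its
arguments.} $[x:t]u$ is an \emph{abstraction} and $(x:t)u$ is a
\emph{product}. We write $\lambda x.u$ for $[x:\star]u$, and $\vec{t}$
for a sequence of terms. A term made of variables and symbols only is
\emph{algebraic}. It is \emph{linear} if no variable occurs twice in it.
Giving distinct names to the variable occurrences of an algebraic term
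yields its \emph{linearization}.

A \emph{rule} $l\to r$ consists of a non-variable algebraic term $l$ and
an arbitrary term $r$ with $\FV(r)\subseteq\FV(l)$. It is
\emph{left-linear} if $l$ is linear. We denote by $\cR$ both a set of
rules and its one-step rewrite relation, and by $\beta$ the one-step
$\beta$-reduction. As in \cite{blanqui03}, $\ov{S}$ is the inverse of a
relation $S$, $S^*$ is its reflexive and transitive closure, and
relations are composed from left to right by juxtaposition.


\section{Equations}

An \emph{equation} $l=r$ is any pair of algebraic terms. It is
\emph{regular} if $\FV(l)=\FV(r)$, \emph{non-collapsing} if neither side
is a variable, and \emph{linear} if both sides are linear. A set of
equations has one of these properties if all its members do. The
equations allowed in \cite{blanqui03} are the regular non-collapsing
ones.

Let $\cE$ be a set of equations. An \emph{$\cE$-step} replaces, anywhere
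in a term, an instance of either side of an equation by the
corresponding instance of the other side. We let ${\sim}=\cE^*$ and
\[
{\to}=\beta\cup\cR\cup\cE .
\]
For algebraic terms, $l\eqE r$ means that $l=r$ holds in every model of
$\cE$. It implies $l\sigma\sim r\sigma$ for every substitution $\sigma$.
We call $\cE$ \emph{consistent} if $x\eqE y$ fails for distinct
variables. The consequences of regular equations are regular.

We consider three hypotheses on rules, each bearing on all terms:
\begin{itemize}
\item $\cR$ is \emph{Church-Rosser modulo $\sim$} if
$(\cR\cup\ov\cR\cup\cE)^*\subseteq\cR^*\sim\ov\cR^*$;
\item $\cR$ is \emph{$\sim$-confluent on $\sim$-classes} if
$\ov\cR^*\sim\cR^*\subseteq\cR^*\sim\ov\cR^*$;
\item $\cR\cup\cE$ is confluent.
\end{itemize}
The first implies the second, and they coincide if $\cR$ is weakly
normalizing \cite{huet80}. The second is the hypothesis of
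\cite{blanqui03}, where it is shown to imply the third.

\begin{definition}[Idempotent terms]
An algebraic term $p(x_1,\ldots,x_n)$, with $n\ge1$, is
\emph{idempotent} if $p(x,\ldots,x)\eqE x$. It is a \emph{projection in
a model} if this model satisfies $p=x_j$ for some $j$. The set $\cE$ is
\emph{idempotent-trivial} if, for every idempotent term $p$, there is
$j$ such that $p\eqE x_j$.
\end{definition}

\begin{lemma}\label{lem-triv}
\begin{enumerate}
\item[(a)] A non-collapsing $\cE$ is idempotent-trivial.
\item[(b)] A regular $\cE$ is idempotent-trivial iff there is no
algebraic term $t$ such that $t\eqE x$ and $x$ occurs at least twice in
$t$.
\item[(c)] An idempotent-trivial $\cE$ remains so when symbols are added
to the signature.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No $\cE$-step applies to a variable, so an idempotent term is a
variable.

(b) The linearization of such a $t$ is idempotent and has at least two
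variables. By regularity it is not equal to a variable. If there is no
such $t$, then an idempotent $p$ has exactly one variable occurrence,
say of $x_j$. So $p$ is $p(x_j,\ldots,x_j)$, and $p\eqE x_j$.

(c) We may assume $\cE$ consistent. Write an idempotent term as
$p'(\vec{x},\vec{t})$, where $p'(\vec{x},\vec{y})$ is over the old
signature and each $t_k$ is headed by a new symbol. Given an element $d$
of a model, we can interpret the new symbols as the constant $d$, so
$p'(d,\ldots,d)=d$. Hence $p'$ is idempotent, and equal to some $x_j$ or
some $y_k$. The second case gives $t_k(x,\ldots,x)\eqE x$. This fails in
a model with at least two elements where the new symbols are
constant.\qed
\end{proof}

\begin{definition}[Pointed models]
A model of $\cE$ is \emph{pointed} if it is equipped with a partial
order that has a least element $\bot$ and makes every operation
monotone. The set $\cE$ is \emph{pointed} if every equation that holds
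in all its pointed models is a consequence of $\cE$.
\end{definition}

Every regular $\cE$ is pointed. Indeed, given a model $M$, let $M_\bot$
be $M$ with a new least element $\bot$, the elements of $M$ being
incomparable. Let an operation return $\bot$ as soon as one argument is
$\bot$. Then $M_\bot$ satisfies the regular equations of $M$
\cite{plonka67} and has $M$ as a subalgebra.

Here are some non-linear equations:
\begin{center}
\begin{tabular}{r@{ = }l@{\quad}l}
$x\times(y+z)$ & $(x\times y)+(x\times z)$ & (distributivity)\\
$add(x,add(x,S))$ & $add(x,S)$ & (insertion in a set)\\
$S\cup S$ & $S$ & (idempotence of union)\\
$pair(\mathit{fst}(x),snd(x))$ & $x$ & (surjective pairing)
\end{tabular}
\end{center}
The first two are non-collapsing, hence idempotent-trivial. The whole
theory of commutative semirings, including $x+0=x$ and $x\times0=0$, is
idempotent-trivial too: a polynomial $p$ with natural coefficients such
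that $p(x,\ldots,x)=x$ is a variable. The last two equations have the
idempotent terms $x_1\cup x_2$ and $pair(\mathit{fst}(x_1),snd(x_2))$.
These are not projections in the pointed model of the subsets of
$\mathbb{N}$, where $pair(X,Y)=2X\cup(2Y+1)$ and $\mathit{fst}$ and
$snd$ recover $X$ and $Y$.


\section{Conditions of confluence}

Confluent left-linear rules remain confluent with $\beta$
\cite{muller92,oostrom94}. In \cite{blanqui03}, this result is applied
to $\cR\cup\cE$ seen as a set of rules, which requires $\cE$ to be
linear. But an equation differs from a rule in that its use can always
be undone. Taking this into account gives the following result.

\begin{theorem}[Confluence]\label{thm-pos}
Let $\cR$ be left-linear. The relation $\to$ is confluent in each of the
following cases:
\begin{enumerate}
\item[(a)] $\cE$ is non-collapsing and $\cR$ is $\sim$-confluent on
$\sim$-classes;
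\item[(b)] $\cE$ is idempotent-trivial and $\cR$ is Church-Rosser modulo
$\sim$.
\end{enumerate}
\end{theorem}

An idempotent term behaves differently. The term
$p(\lambda z.t_1,\ldots,\lambda z.t_n)\,u$ is equivalent to a
$\beta$-redex when the $t_i$'s are equal, and the contraction of this
redex cannot be undone. So the equations provide an irreversible
equality test, like Klop's rule. The difficulty is to show that nothing
else in $\cE$ repairs the damage, although $\cE$-steps may expand any
subterm and introduce arbitrary new terms. This is our main
construction.

\begin{theorem}[Non-confluence]\label{thm-neg}
If some idempotent term is not a projection in some pointed model of
$\cE$, then $\beta\cup\cE$ is not confluent.
\end{theorem}

This applies to semilattices, lattices and idempotent semirings. It
applies to every set of equations valid in $(\mathbb{N},0,succ,\max)$
that implies $\max(x,x)=x$, as used for universe levels. It also shows
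that the non-confluence of surjective pairing \cite{klop80} persists
when the three pairing axioms can be used in both directions.

\begin{theorem}[Characterization]\label{thm-char}
If $\cE$ is pointed, in particular if it is regular, then the following
are equivalent:
\begin{enumerate}
\item[(1)] $\cE$ is idempotent-trivial;
\item[(2)] $\to$ is confluent for every left-linear $\cR$ that is
Church-Rosser modulo $\sim$;
\item[(3)] $\beta\cup\cE$ is confluent.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) implies (2) by Theorem \ref{thm-pos}, and (2) implies (3) by taking
$\cR=\emptyset$. Assume that (1) fails for the term $p$. For each $j$,
some pointed model refutes $p=x_j$. The product of these models is
pointed and $p$ is not a projection in it. So (3) fails by Theorem
\ref{thm-neg}.\qed
\end{proof}

The proof in \cite{blanqui03} uses the confluence hypothesis on $\cR$
only through the confluence of $\cR\cup\cE$. This weaker hypothesis is
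the natural one when rules are applied with matching modulo $\cE$. With
it, linearity cannot be relaxed at all.

\begin{theorem}[Necessity of linearity]\label{thm-lin}
If $\cE$ is regular and non-collapsing, then the following are
equivalent:
\begin{enumerate}
\item[(1)] $\cE$ has the same consequences as a set of linear equations;
\item[(2)] over every extension of the signature, $\to$ is confluent for
every left-linear $\cR$ such that $\cR\cup\cE$ is confluent.
\end{enumerate}
If (1) fails, then (2) fails for a single rule whose right-hand side is
a constant.
\end{theorem}

Two limitations cannot be removed. First, Theorem \ref{thm-char} is
false for arbitrary theories. \emph{Hagemann-Mitschke terms}
\cite{hagemann73} are algebraic terms $m_1,\ldots,m_k$ such that
\[
x\eqE m_1(x,y,y),\qquad m_i(x,x,y)\eqE m_{i+1}(x,y,y),\qquad
m_k(x,x,y)\eqE y .
\]
If they exist and $t\to u$, then
$u\sim m_1(u,t,t)\to^* m_1(u,u,t)\sim m_2(u,t,t)\to^*\cdots\sim t$. So
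$\to^*$ is symmetric, and $\to$ is trivially confluent. This happens for
groups and rings, with the idempotent term $m_1=x-y+z$. Vaux
\cite{vaux09} observes the same degeneracy for linear combinations of
$\lambda$-terms with negative coefficients.

Second, \cite{blanqui03} states its conclusion as the $\sim$-confluence
on $\sim$-classes of ${\blacktriangleright}=\beta\cup{\sim}\cR$, and
proves this equivalent to the confluence of $\to$ for linear $\cE$. Only
the formulation with $\to$, the relation used for type conversion,
extends to non-linear equations. Take
\[
f(x,x)=g(x),\qquad f(x,s(x))=h(x),\qquad a\to b,
\]
a ternary symbol $k$, and $\Omega=(\lambda x.s(xx))(\lambda x.s(xx))$.
Theorem \ref{thm-pos}(a) applies, since replacing every $a$ by $b$
preserves $\sim$. The term $k(g(\Omega),a,a)$
$\blacktriangleright$-reduces to $k(g(\Omega),b,b)$ and, through
$k(f(\Omega,\Omega),b,a)$ and $k(f(\Omega,s(\Omega)),b,a)$, to
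$k(h(\Omega),b,b)$. From there on, $\blacktriangleright$ only allows
$\beta$-steps, and $g(s^i(\Omega))\not\sim h(s^j(\Omega))$ for all
$i,j$.


\section{Confluence proof}

Let $\Par$ be parallel $\beta$-reduction. It is the least reflexive
relation that is compatible with every term constructor, in all its
arguments at once, and such that $([x:A]b)c\Par b'\{x\mapsto c'\}$
whenever $b\Par b'$ and $c\Par c'$. The \emph{complete development}
$t^\bullet$ is defined by
$(([x:A]b)c)^\bullet=b^\bullet\{x\mapsto c^\bullet\}$, and commutes with
the head constructor of $t$ in all other cases.

\begin{lemma}{\bf\cite{takahashi95}}\label{lem-tak}
We have $\beta\subseteq{\Par}\subseteq\beta^*$. If
$x\sigma\Par x\sigma'$ for all $x$, then $t\sigma\Par t\sigma'$. If
$t\Par u$ then $u\Par t^\bullet$.
\end{lemma}

A complete development treats all the copies of a subterm alike, and so
respects non-linear equations. This idea is used in \cite{vaux09} for
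the equations of linear combinations.

\begin{lemma}\label{lem-dev}
If $\cE$ is non-collapsing then
${\Rap\,\sim\,\Par}\subseteq{\Par\,\sim\,\Rap}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-tak}, it suffices to prove $t^\bullet\sim u^\bullet$
when there is an $\cE$-step from $t$ to $u$. We proceed by induction on
its position.
\begin{itemize}
\item The step is at the root: $t=l\sigma$ and $u=r\sigma$. As $l$ and
$r$ are algebraic, $t^\bullet=l\sigma^\bullet$ and
$u^\bullet=r\sigma^\bullet$, where
$x\sigma^\bullet=(x\sigma)^\bullet$.
\item The step is below the root and $t=([x:A]b)c$. Since $\cE$ is
non-collapsing, the step is in $A$, $b$ or $c$. So $u=([x:A']b')c'$, and
$b^\bullet\sim b'^\bullet$ and $c^\bullet\sim c'^\bullet$ by induction
hypothesis. We conclude since $\sim$ is stable by context and
substitution.
\item The step is below the root and $t$ is not a $\beta$-redex. By the
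previous case and symmetry, neither is $u$. We conclude by induction
hypothesis.\qed
\end{itemize}
\end{proof}

The next lemma is the usual commutation of $\beta$ with left-linear
rules (see \cite{muller92,bkr10}).

\begin{lemma}\label{lem-com}
If $\cR$ is left-linear then ${\Rap\cR^*}\subseteq{\cR^*\Rap}$.
\end{lemma}

\begin{proof}
Let $t\Par u$ and $t\,\cR\,v$. We find $w$ such that $u\,\cR^*\,w$ and
$v\Par w$, by induction on $t\Par u$. The lemma follows by induction on
the number of $\cR$-steps.

If $t=l\sigma$ and $v=r\sigma$ for a rule $l\to r$ then, $l$ being
linear and algebraic, $u=l\sigma'$ with $x\sigma\Par x\sigma'$ for all
$x$. Take $w=r\sigma'$. If $t=([x:A]b)c$ and $u=b'\{x\mapsto c'\}$ with
$b\Par b'$ and $c\Par c'$, then the $\cR$-step is in $A$, $b$ or $c$,
and $v=([x:A_1]b_1)c_1$. By induction hypothesis, there are $b''$ and
$c''$ with $b'\,\cR^*\,b''\Rap b_1$ and $c'\,\cR^*\,c''\Rap c_1$. Take
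$w=b''\{x\mapsto c''\}$. In the other cases both steps are below the
root and the induction hypothesis applies directly.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-pos}(a)]
Let $X={\Par\cR^*}$. We use in turn Lemma \ref{lem-dev}, Lemma
\ref{lem-com} on both sides, and the hypothesis on $\cR$:
\[
\ov{X}\sim X
\;\subseteq\; (\ov\cR^*\Par\,\sim\,\Rap\cR^*)
\;\subseteq\; (\Par\ov\cR^*\sim\cR^*\Rap)
\;\subseteq\; X\sim\ov{X} .
\]
So $Y={\sim}X{\sim}$ satisfies $\ov{Y}Y\subseteq Y\ov{Y}$. Since
${\to}\subseteq Y\subseteq{\to^*}$, the relation $\to$ is
confluent.\qed
\end{proof}

We now reduce case (b) to case (a). If $\cE$ is inconsistent, all terms
are equivalent and there is nothing to prove. So let $\cE$ be consistent
and idempotent-trivial. By consistency, an algebraic term is equal to at
most one variable, and this variable occurs in it. Let $\cC$ be the set
of the rules $c\to x$ where $c$ is linear, algebraic, not a variable,
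and $c\eqE x$. Let $\cE_0$ be the set of the non-collapsing consequences
of $\cE$, and let ${\sim_0}=\cE_0^*$.

\begin{lemma}\label{lem-split}
${\sim}\subseteq\cC^*\sim_0\ov\cC^*$.
\end{lemma}

\begin{proof}
Call \emph{alien} a term that is not headed by a symbol. Up to renaming,
every term $t$ is uniquely of the form $c(a_1,\ldots,a_k)$, where $c$ is
a linear algebraic term with variables $x_1,\ldots,x_k$ and the $a_i$'s
are aliens. We define $t\dn$ by induction on $t$. For an alien $a$, let
$a^\circ$ be obtained by applying $\dn$ to the immediate subterms of
$a$. Let $t\dn=a_i^\circ$ if $c\eqE x_i$, and
$t\dn=c(a_1^\circ,\ldots,a_k^\circ)$ if $c$ is equal to no variable.
Then $t\,\cC^*\,t\dn$.

Let $t_0$ be algebraic and let $\theta$ map its variables to aliens. We
claim that
\[
(t_0\theta)\dn=
\begin{cases}
(x\theta)^\circ & \text{if } t_0\eqE x,\\
t_0\theta^\circ & \text{if $t_0$ is equal to no variable,}
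\end{cases}
\tag{$*$}
\]
where $y\theta^\circ=(y\theta)^\circ$. Write $t_0=c\pi$, where $c$ is
the linearization of $t_0$ and $\pi$ maps variables to variables. If
$t_0\eqE x$ then $c$ is idempotent. So $c\eqE x_i$ for some $i$, and
$x_i\pi=x$ by consistency. If $t_0$ is equal to no variable, then
neither is $c$. This proves $(*)$.

We now prove $t\dn\sim_0u\dn$ for every $\cE$-step from $t$ to $u$, by
induction on its position.
\begin{itemize}
\item There are only symbols strictly above the step. Decompose the
context and the matching substitution into algebraic terms and aliens.
This gives $t=t_0\theta$ and $u=u_0\theta$, with $t_0\eqE u_0$ and
$\theta$ as above. By $(*)$, the terms $t\dn$ and $u\dn$ are equal or
differ by an $\cE_0$-step.
\item Otherwise, $t=c(\vec{a})$, $u=c(\vec{b})$, and the step takes
place in an immediate subterm of some $a_j$. By induction hypothesis,
$a_i^\circ\sim_0b_i^\circ$ for all $i$.\qed
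\end{itemize}
\end{proof}

\begin{proof}[of Theorem \ref{thm-pos}(b)]
The set $\cR_0=\cR\cup\cC$ is left-linear. By the hypothesis on $\cR$
and Lemma \ref{lem-split},
\[
\ov{\cR_0}^*\sim_0\cR_0^*
\;\subseteq\;(\cR\cup\ov\cR\cup\cE)^*
\;\subseteq\;\cR^*\sim\ov\cR^*
\;\subseteq\;\cR_0^*\sim_0\ov{\cR_0}^* .
\]
By case (a), ${\to_0}=\beta\cup\cR_0\cup\cE_0$ is confluent. By Lemma
\ref{lem-split}, $\to$-convertible terms are $\to_0$-convertible, so
they have a common $\to_0$-reduct. We conclude since
${\to_0}\subseteq{\to^*}$.\qed
\end{proof}

No $\to$-step in case (a), and no $\to_0$-step in case (b), applies at
the root of a product. So, under the hypotheses of Theorem
\ref{thm-pos} and for $\cE$ consistent, convertible products have
convertible domains and codomains. This is the property needed for
subject reduction of $\beta$.


\section{Non-confluence proofs}

Both counterexamples use Klop's two nested fixed points.

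\begin{lemma}{\bf\cite{klop80}}\label{lem-klop}
Let $e$ be a closed term and $T(x,y)$ a term with no free variable other
than $x$ and $y$, such that $T(x,x)\to^*e$. Let $W=\lambda w.T(e,ww)$.
Then some term reduces both to $e$ and to $WW$.
\end{lemma}

\begin{proof}
Let $B(x)=(\lambda w.T(x,ww))(\lambda w.T(x,ww))$ and $A=VV$ with
$V=\lambda v.B(vv)$. Then
$A\to B(A)\to T(A,B(A))\to^*T(B(A),B(A))\to^*e$. Therefore we also have
$A\to B(A)\to^*B(e)=WW$.\qed
\end{proof}

It remains to show that $e$ and $WW$ have no common reduct. We interpret
terms in a poset so that values increase along reductions, and so that
the values of $e$ and $WW$ have no common upper bound. Selinger
\cite{selinger03} uses such \emph{models of reduction}, together with
confluence, to prove that terms are not convertible. We apply them to
convertible terms in order to refute confluence. We start with the
simpler of the two constructions.

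\begin{proof}[of Theorem \ref{thm-lin}]
Assume (1). Apart from $x=x$, the consequences of $\cE$ are regular and
non-collapsing. So the linear axioms, oriented both ways, are
left-linear rules. Adding them to $\cR$ and applying Theorem
\ref{thm-pos}(a) with no equation gives (2). This is the argument of
\cite{blanqui03}.

Assume that (1) fails. Then some equation $l=r$ of $\cE$ is not an
instance of a linear consequence of $\cE$. Write $l=l'\pi$ and
$r=r'\pi'$, where $l'(x_1,\ldots,x_n)$ and $r'(y_1,\ldots,y_m)$ are the
linearizations of $l$ and $r$. By symmetry we may assume $m\le n$. A
\emph{lift} is a map $\alpha$ from the $y_j$'s to the $x_i$'s such that
$y_j\alpha\pi=y_j\pi'$ for all $j$. No lift satisfies $l'\eqE r'\alpha$.
Indeed, such a lift would be surjective by regularity, hence bijective,
and $l=r$ would be an instance of the linear equation $l'=r'\alpha$.

Add a constant $e$, a unary symbol $h$, and an $n$-ary symbol $c_z$ for
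each $z\in\FV(l)$. Let $\cR$ consist of the left-linear rule
\[
h(L)\to e\qquad\text{with}\qquad
L=r'\big(c_{y_1\pi'}(\vec{v}_1),\ldots,c_{y_m\pi'}(\vec{v}_m)\big),
\]
where the $\vec{v}_j$'s are disjoint sequences of $n$ distinct
variables.

\smallskip\noindent{\bf $\cR\cup\cE$ is confluent.}
Define $\varphi$ by induction on terms: $\varphi(h(t))=e$ if
$\varphi(t)$ is $\sim$-equivalent to an instance of $L$, and $\varphi$
commutes with the head constructor in all other cases. Every $t$ reduces
to $\varphi(t)$ by $\cR\cup\cE$. Moreover $\varphi(t)\sim\varphi(u)$ for
every $\cR$- or $\cE$-step from $t$ to $u$. This holds at the root
because $h$ occurs neither in $L$ nor in $\cE$, and it is preserved by
every constructor. So two reducts $t$ and $u$ of the same term both
reduce to $\varphi(t)$.

\smallskip\noindent{\bf $\to$ is not confluent.}
Let $(x,y)_i$ be the sequence of length $n$ with $y$ in place $i$ and
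$x$ elsewhere, and let
\[
T(x,y)=h\big(l'(c_{x_1\pi}(x,y)_1,\ldots,c_{x_n\pi}(x,y)_n)\big).
\]
Then $T(x,x)=h(l\sigma)\sim h(r\sigma)\to e$, where
$z\sigma=c_z(x,\ldots,x)$. So Lemma \ref{lem-klop} applies.

Let $M$ be the free model of $\cE$, over the old signature, on the
generators $x_1,\ldots,x_n,\se,\sfb,\sw$. These are distinct in $M$. We
give every term a value $\I{t}\in M_\bot$. The old symbols are
interpreted as in $M_\bot$, and:
\begin{itemize}
\item $\I{e}=\se$, and every variable has value $\sw$;
\item $\I{c_z(\vec{t})}=x_i$ if $\vec{t}$ has values $(\se,\sfb)_i$ and
$z=x_i\pi$;
\item $\I{h(t)}=\sfb$ if $\I{t}$ is the class of $l'$;
\item $\I{[x:A]t}=\sw$ if $\I{t}=\sfb$;
\item $\I{tu}=\sfb$ if $\I{t}=\I{u}=\sw$;
\item the value is $\bot$ in all other cases.
\end{itemize}
All these operations are monotone. So, to prove that $t\to u$ implies
$\I{t}\le\I{u}$, it suffices to consider steps at the root. An
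$\cE$-step preserves the value, since $M_\bot$ is a model. If
$([x:A]b)c$ has a value other than $\bot$, this value is $\sfb$, and
$\I{b}=\sfb$ and $\I{c}=\sw=\I{x}$. Hence $\I{b\{x\mapsto c\}}=\sfb$.
Finally, an instance of $h(L)$ has value $\bot$: otherwise, the values
of the instances of the terms $c_{y_j\pi'}(\vec{v}_j)$ would define a
lift $\alpha$ with $l'\eqE r'\alpha$.

We successively get $\I{ww}=\sfb$, $\I{T(e,ww)}=\sfb$, $\I{W}=\sw$ and
$\I{WW}=\sfb$. Since $\se$ and $\sfb$ have no common upper bound, $e$
and $WW$ have no common reduct.\qed
\end{proof}

When $\cE$ is distributivity, the same argument works with the simpler
rule $h(x\times(y+z))\to e$ and $T(x,y)=h((x\times e)+(y\times e))$.

\medskip
We now turn to Theorem \ref{thm-neg}. Let $\cR=\emptyset$, and let
$p(x_1,\ldots,x_n)$ be an idempotent term that is not a projection in
some pointed model. We take $e=\star$ and
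\begin{align*}
Q_i(x,y)&=\lambda z.\,z\,x\cdots x\,y\,x\cdots x
&&\text{($n$ arguments, $y$ in place $i$),}\\
K&=\lambda x_1.\cdots\lambda x_n.\star,\\
T(x,y)&=p(Q_1(x,y),\ldots,Q_n(x,y))\,K,\\
W&=\lambda w.T(\star,ww).
\end{align*}
We have $T(x,x)\sim(\lambda z.zx\cdots x)K\to^*\star$, so Lemma
\ref{lem-klop} applies.

We need values for the $Q_i$'s such that the value of
$p(Q_1,\ldots,Q_n)$ is below none of them. The given order may not allow
this, for instance if $p$ is a meet. We therefore use both this order
and its opposite. The opposite order has no least element to serve as a
default value. We will get one for each term from its value in an
ordinary $\lambda$-model.

A \emph{domain} is a directed-complete poset with a least element. We
write $[X\to Y]$ for the domain of continuous functions from $X$ to $Y$.

\begin{lemma}\label{lem-D}
There are a model $D$ of $\cE$, which is a domain with continuous
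operations, and elements $a,d_1,\ldots,d_n,h_1,\ldots,h_n$ of $D$ such
that:
\begin{enumerate}
\item[(i)] $h_i\le a$ for all $i$, and infinitely many elements are
below $a$;
\item[(ii)] there is no $j$ such that $p(\vec{d})\le d_j$ and
$h_j\le p(\vec{h})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_0$ be a pointed model in which $p$ is not a projection. Its
ideals (non-empty directed lower sets) form a domain. Let $f(\vec{I})$
be the lower set generated by the $f(\vec{c})$ with $c_i\in I_i$. These
operations are continuous. By directedness, the same formula holds for
every algebraic term, so the ideals form a model \cite{bloom76}. It
contains a copy of $D_0$. We may thus assume that $D_0$ is a domain with
continuous operations. Replacing $D_0$ by its $n$-th power, we may also
assume that a single sequence $c_1,\ldots,c_n$ satisfies
$p(\vec{c})\ne c_j$ for all $j$.

In $D_0^n$, let $a=(c_1,\ldots,c_n)$ and $d_i=(c_i,\ldots,c_i)$, and let
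$h_i$ have $c_i$ in place $i$ and $\bot$ elsewhere. If (ii) failed for
$j$, the $j$-th coordinates would give
\[
c_j\le p(\bot,\ldots,\bot,c_j,\bot,\ldots,\bot)\le p(\vec{c})\le c_j,
\]
a contradiction. By idempotence the $c_i$'s are not all equal, so
$a\ne\bot$. Take $D=(D_0^n)^{\mathbb{N}}$, and view $a$, $d_i$ and $h_i$
as constant sequences. All the sequences over $\{\bot,a\}$ are then
below $a$.\qed
\end{proof}

We first build the ordinary model. By the inverse limit construction,
every locally continuous functor on domains, whatever its variance, has
a fixed point up to isomorphism \cite{smyth82}. So there is a domain
\[
U\;\cong\;\prod_{k\ge0}\,[U^k\to D].
\]
We view $u\in U$ as a function from the finite sequences over $U$ to
$D$, and write $u()$ for its value on the empty sequence. Symbols are
interpreted pointwise. Thus $U$ is a model of $\cE$, and $u\mapsto u()$
is a homomorphism. For $u,v\in U$ and $g\in[U\to U]$, let
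\[
(u\cdot v)(\vec{s})=u(v,\vec{s}),\qquad \Lambda(g)()=a,\qquad
\Lambda(g)(v,\vec{s})=g(v)(\vec{s}).
\]
All these operations are continuous, and $\Lambda(g)\cdot v=g(v)$. Let
$o\in U$ be the constant function $a$. Then $o\cdot v=o$ and
$\Lambda(v\mapsto o)=o$.

The value $\J{t}_\eta\in U$ of a term in an environment $\eta$ is
defined as usual, with $\cdot$ for application and $\Lambda$ for
abstraction. Type annotations are ignored, and sorts and products have
value $o$. This value is invariant under $\beta$-steps and $\cE$-steps.

Let $u_0=\Lambda(v\mapsto v\cdot o\cdots o)$, with $n$ copies of $o$. It
is the value of $Q_i(x,y)$ when $x$ and $y$ have value $o$. We have
$u_0()=a$ and $u_0\cdot o=o$. For every $\eta$, we have $\J{K}_\eta=o$
and $\J{Q_i(x,y)}_\eta\cdot o=o$. As symbols act pointwise,
$\J{T(x,y)}_\eta=p(o,\ldots,o)=o$. Hence $\J{W}_\eta=o$.

\begin{definition}[The poset $P$]
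Let $P$ be the set of the tuples $\alpha=(u,d,h,m^-,m^+)\in U\times D^4$
such that $h\le u()$ and $m^-\le m^+\le u()$. The \emph{label} of
$\alpha$ is $|\alpha|=u$. If $m^-=m^+$, this element of $D$ is the
\emph{tag} of $\alpha$. Otherwise $\alpha$ has no tag. We let
$(u,d,h,m^-,m^+)\sqsubseteq(u',d',h',k^-,k^+)$ iff
\[
u=u',\qquad d\le d',\qquad h\ge h',\qquad m^-\le k^-,\qquad m^+\ge k^+ .
\]
\end{definition}

The following facts are immediate.
\begin{itemize}
\item $P$ is a subalgebra of $U\times D^4$, because $u\mapsto u()$ is a
homomorphism and the operations of $D$ are monotone. So $P$ is a model
of $\cE$, and its operations are monotone for $\sqsubseteq$.
\item Among the elements with label $u$, there is a least one,
$\bot_u=(u,\bot,u(),\bot,u())$. It has no tag if $u()=a$.
\item If $\alpha$ has a tag, every element above $\alpha$ has the same
tag. So elements with different tags have no common upper bound.
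\end{itemize}

By Lemma \ref{lem-D}(i), we can choose elements of the form
$(o,\bot,a,\tau,\tau)$, with pairwise distinct tags $\tau\le a$, that we
name
\[
\se,\quad\sfb,\quad\sw,\quad\text{and }\sz_\nu\text{ for each word $\nu$
over $\{\se,\sfb\}$ of length at most $n$.}
\]
We write $\sz$ for $\sz_\nu$ when $\nu$ is empty, and $\nu_i$ for the
word of length $n$ with $\sfb$ in place $i$ and $\se$ elsewhere. With
yet another tag $\tau_0\le a$, let
\[
\sfq_i=(u_0,d_i,h_i,\tau_0,\tau_0),\qquad
\sfq=p(\sfq_1,\ldots,\sfq_n).
\]
By idempotence, $\sfq=(u_0,p(\vec{d}),p(\vec{h}),\tau_0,\tau_0)$. By
Lemma \ref{lem-D}(ii), $\sfq\not\sqsubseteq\sfq_j$ for all $j$.

\begin{definition}[Application and abstraction in $P$]
For $\alpha,\gamma\in P$, let
\[
\alpha\cdot\gamma=
\begin{cases}
\sz_{\nu c} & \text{if }\alpha\sqsupseteq\sz_\nu,\
  \gamma\sqsupseteq c,\ c\in\{\se,\sfb\}
  \text{ and $\nu$ has length less than $n$,}\\
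\sfb & \text{if }\alpha\sqsupseteq\sz\text{ and }\gamma\sqsupseteq\sz,\\
\sfb & \text{if }\alpha\sqsupseteq\sw\text{ and }\gamma\sqsupseteq\sw,\\
\sfb & \text{if }\alpha\sqsupseteq\sfq\text{ and }|\gamma|=o,\\
\bot_{|\alpha|\cdot|\gamma|} & \text{otherwise.}
\end{cases}
\]
For $u\in U$ and $g:P\to P$, let
\[
\lam(u,g)=
\begin{cases}
\sfq_i & \text{if }u=u_0\text{ and }g(\sz)\sqsupseteq\sz_{\nu_i},\\
\sw & \text{if }u=o,\ g(\sz)\sqsupseteq\sfb\text{ and }
  g(\sw)\sqsupseteq\sfb,\\
\bot_u & \text{otherwise.}
\end{cases}
\]
\end{definition}

In both definitions, the tags make the cases mutually exclusive. We have
$|\lam(u,g)|=u$, and $|\alpha\cdot\gamma|=|\alpha|\cdot|\gamma|$ since
$o\cdot o=u_0\cdot o=o$. Each condition but the last is upward closed,
and the last case gives the least element with the required label. So
$\alpha\cdot\gamma$ is monotone in $\alpha$ and $\gamma$, and
$\lam(u,g)$ is monotone in $g$ for the pointwise order.

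\begin{lemma}\label{lem-beta}
If $u()=a$, $g$ is monotone and $|g(\gamma)|=u\cdot|\gamma|$, then
$\lam(u,g)\cdot\gamma\sqsubseteq g(\gamma)$.
\end{lemma}

\begin{proof}
Let $\alpha=\lam(u,g)$. Both sides have the same label, so the claim
holds if $\alpha\cdot\gamma$ is given by the last case. Otherwise,
$\alpha$ is above $\sw$, $\sfq$ or some $\sz_\nu$. Then
$\alpha\ne\bot_u$, since $\bot_u$ has no tag. Also $\alpha\ne\sfq_i$,
since $\sfq_i$ has tag $\tau_0$ and $\sfq\not\sqsubseteq\sfq_i$. So
$\alpha=\sw$ and $\gamma\sqsupseteq\sw$, and
$\alpha\cdot\gamma=\sfb\sqsubseteq g(\sw)\sqsubseteq g(\gamma)$.\qed
\end{proof}

Given a map $\rho$ from variables to $P$, let $|\rho|$ be the
environment $x\mapsto|\rho(x)|$. We define $\I{t}_\rho\in P$ as follows.
Sorts and products have value $\se$, symbols are interpreted in the
algebra $P$, and
\begin{gather*}
\I{x}_\rho=\rho(x),\qquad \I{tu}_\rho=\I{t}_\rho\cdot\I{u}_\rho,\\
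\I{[x:A]t}_\rho=
\lam\big(\J{[x:A]t}_{|\rho|},\ \gamma\mapsto\I{t}_{\rho[x:=\gamma]}\big).
\end{gather*}

\begin{lemma}\label{lem-sound}
If $t\to t'$ then $\I{t}_\rho\sqsubseteq\I{t'}_\rho$ for all $\rho$.
\end{lemma}

\begin{proof}
The following properties hold by induction on $t$:
\begin{itemize}
\item $|\I{t}_\rho|=\J{t}_{|\rho|}$;
\item $\I{t}_\rho$ only depends on the restriction of $\rho$ to
$\FV(t)$, and is monotone in $\rho$ (comparable environments have the
same labels);
\item $\I{t\{x\mapsto c\}}_\rho=\I{t}_{\rho[x:=\I{c}_\rho]}$ (for an
abstraction, use the first property and the substitution property of
$\J{\cdot}$).
\end{itemize}
For a $\beta$-step at the root, the first two properties give the
hypotheses of Lemma \ref{lem-beta} on $g$, and $u()=a$ because $u$ is in
the image of $\Lambda$. The third property then gives the result. An
$\cE$-step at the root preserves the value, since $P$ is a model. For a
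step below the root, we use induction on its position and the
monotonicity of the operations. Under an abstraction, the first argument
of $\lam$ does not change, since $\J{\cdot}$ is invariant under
$\to$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-neg}]
Let $\rho$ be arbitrary, $\gamma\in\{\sz,\sw\}$ and
$\rho'=\rho[w:=\gamma]$. Then $\I{\star}_{\rho'}=\se$ and
$\I{ww}_{\rho'}=\sfb$, and both have label $o$. So $Q_i(\star,ww)$ has
value $u_0$ in $U$, and its body has value $\sz_{\nu_i}$ in $P$ when $z$
is mapped to $\sz$. Hence $\I{Q_i(\star,ww)}_{\rho'}=\sfq_i$. Since
$\I{K}_{\rho'}$ has label $o$,
\[
\I{T(\star,ww)}_{\rho'}=\sfq\cdot\I{K}_{\rho'}=\sfb .
\]
This holds for both choices of $\gamma$, and $\J{W}_{|\rho|}=o$.
Therefore $\I{W}_\rho=\sw$ and $\I{WW}_\rho=\sfb$. By Lemma
\ref{lem-sound}, the value of a common reduct of $\star$ and $WW$ would
be above both $\se$ and $\sfb$, which is impossible. We conclude by
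Lemma \ref{lem-klop}.\qed
\end{proof}


\section{Consequences}

For non-collapsing equations, $\beta\cup\cE$ is always confluent. As
soon as collapsing equations are allowed, no decidable criterion can be
exact.

\begin{theorem}
Deciding whether $\beta\cup\cE$ is confluent, given a finite regular
$\cE$, is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
By Theorem \ref{thm-char} and Lemma \ref{lem-triv}(b), confluence fails
iff $t\eqE x$ for some $t$ with at least two occurrences of $x$. This is
a $\Sigma^0_1$ condition. We reduce to it the word problem for finitely
presented monoids, which is $\Sigma^0_1$-complete \cite{post47}. Let $N$
be such a monoid and $u,v$ be two words. View letters as unary symbols,
and let $\cE$ consist of the relations of $N$ and of
\[
k(x,u(c))=x,\qquad k(x,v(c))=g(x,x),
\]
where $c$ is a constant. If $u=v$ in $N$, then $g(x,x)\eqE x$.
Otherwise, $\cE$ has the following model on $N\times\mathbb{N}$. A
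letter multiplies the first component on the left, $c=(1,0)$, and
\begin{align*}
g((m,i),(m',i'))&=(m,i+i'),\\
k((m,i),(m',i'))&=
\begin{cases}(m,i+i')&\text{if }m'=u,\\(m,2i+i')&\text{otherwise.}
\end{cases}
\end{align*}
At $x=(1,1)$, the second component of the value of $t$ is at least the
number of occurrences of $x$ in $t$. So this number is at most $1$ if
$t\eqE x$.\qed
\end{proof}

Theorem \ref{thm-neg} also settles a class of theories that need not be
pointed, the idempotent Taylor theories of universal algebra. For them,
confluence only occurs in the degenerate way.

\begin{theorem}
Assume that $f(x,\ldots,x)\eqE x$ for every symbol $f$, and that $\cE$
has no two-element model in which every symbol is a projection. Then
$\beta\cup\cE$ is confluent iff $\cE$ has Hagemann-Mitschke terms, in
which case $(\beta\cup\cE)^*$ is symmetric.
\end{theorem}

\begin{proof}
We have seen that such terms make $(\beta\cup\cE)^*$ symmetric.
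Valeriote and Willard \cite{valeriote14} prove that an idempotent
variety without such terms is interpretable in distributive lattices.
So, if there are none, $\cE$ has a model on $\{0<1\}$ with monotone
operations. By assumption, some symbol is not a projection in this
model, and Theorem \ref{thm-neg} applies.\qed
\end{proof}


\section{Conclusion}

In \cite{blanqui03}, the confluence of $\beta\cup\cR\cup\cE$ is obtained
for left-linear rules and linear equations. We have shown that linearity
is superfluous under the hypothesis on rules stated there, and necessary
under the weaker hypothesis that its proof uses. For regular theories,
and more generally for pointed ones, the confluence of $\beta\cup\cE$
stops exactly at the idempotent terms that are not projections.

Our counterexamples use self-application and say nothing about
well-typed terms. They show that one cannot add an idempotent union or
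maximum as an equation and count on untyped confluence. One may instead
restrict the terms \cite{ferey21}, or let application distribute over
the operation as in \cite{vaux09}, which disables our equality test. We
leave open the exact criterion for arbitrary non-pointed theories, where
the degenerate behaviour of groups can be mixed with the other two.


\end{document}
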